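# Tight Bounds for Gaussian Sensor Selection with Pairwise Function Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of $n$ scalar sensors to maximize the Gaussian information gain $f(S)=\log\det(I+G_S)$, where $G$ is real and positive semidefinite. The function can be evaluated exactly, but only on sets of size at most two. For general monotone submodular functions, Downie, Gharesifard and Smith showed that such pairwise information cannot guarantee more than $2/n$ of the optimum. We determine how far this can be improved for Gaussian objectives. When the signal-to-noise ratio is unrestricted, the best guarantee is $\Theta(n^{-1/2})$ for deterministic algorithms and $\Theta(n^{-1/3})$ for randomized algorithms. The impossibility results allow unlimited computation, and one greedy procedure attains both rates with polynomially many arithmetic operations. We also find two sharp constants. Pairwise information determines the value of a set of size $s$ up to a worst-case factor $\sqrt{s/2}+O(1)$. In the noiseless limit, where the objective becomes a rank, the best randomized guarantee is $(3+o(1))(2n)^{-1/3}$.

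## I. Introduction

Many sensing and experimental design tasks ask for a small set of measurements that is as informative as possible. In a linear Gaussian model the information gained is a log-determinant, which is monotone and submodular. The greedy algorithm therefore achieves at least $1-1/e$ of the optimum [3], provided that it can evaluate sets as large as the budget $n$.

Downie, Gharesifard and Smith [1] asked what can be achieved when only singletons and pairs can be evaluated. They proved that no algorithm guarantees more than $2/n$ in general, which is the guarantee obtained by returning the best pair. They then gave an optimistic and a pessimistic algorithm that do better under curvature assumptions.

The Gaussian model is a natural place to look for an improvement that needs no such assumptions. Suppose that an agency must choose $n$ monitoring stations and knows the information supplied by each station and by each pair. These numbers reveal every variance and the magnitude of every covariance. Only the signs of the covariances are missing. This paper determines how much those signs are worth.

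*Statement of Contributions:* We consider real scalar measurements and exact pairwise values. The signal-to-noise ratio is unrestricted unless stated otherwise.

- We construct a grid of $d^2$ sensors spanning fewer than $2d$ dimensions, in which any chosen subset can be made linearly independent without changing a pairwise value. This limits deterministic algorithms to $O(n^{-1/2})$ and randomized algorithms to $O(n^{-1/3})$ (Theorem II.3).
- We attain both rates by running the greedy algorithm on a surrogate built from squared correlations (Corollary III.4). The two algorithms of [1] guarantee at most $2/n$ on this class (Proposition IV.2).
- In the noiseless limit, we show that the optimal randomized guarantee is $(3+o(1))(2n)^{-1/3}$ (Theorem III.5).
- We show that the worst-case uncertainty in the value of a given set of size $s$ is a factor between $\sqrt{s/2}-1$ and $\sqrt{s/2}+3$ (Theorem IV.1).

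*Related Work:* The closest work is [1] and its companion [2], which tests the optimistic algorithm on maximum entropy sampling. We know of no earlier pairwise guarantee for Gaussian objectives that is better than order $1/n$ without further assumptions. With access to the whole matrix, the problem has exact algorithms [4], curvature-dependent guarantees [5] and constant-factor computational hardness [6].

Recovering signs is also the central difficulty in reconstructing a symmetric matrix from its principal minors [7], [8]. Those papers use larger minors to recover the matrix, whereas we optimize when recovery is impossible. For coverage functions, estimation from small intersections goes back to Linial and Nisan [9]. See [10] for recent lower bounds on estimation and selection.

Several of our tools are classical. Lemma III.1 is the Schur-complement form of Oppenheim's inequality [11], which also underlies masked entropy bounds [12]. Counting the dimension spanned by the matrices $vv^\top$ is Gerzon's argument for equiangular lines [13], and it also appears in the study of entrywise square roots [14]. Lemma III.2 is a log-determinant version of that count. The example in Theorem IV.1 starts from a standard two-distance set [15].

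## II. Problem Definition and Inapproximability

Let $X$ be a finite set with $|X|\ge n\ge2$. For a matrix $G$ indexed by $X$, let $G_S$ be its principal submatrix on $S$, and let $|G|$ be its entrywise absolute value. We write $J$ for the all-ones matrix and $\circ$ for the entrywise product. By the Schur product theorem [11], the entrywise product of positive semidefinite matrices is positive semidefinite.

**Definition II.1** (Gaussian Objective). Let $G$ be the Gram matrix of real vectors $v_x$, $x\in X$. Its Gaussian objective is
$$
f_G(S)=\log\det(I+G_S)=\log\det\Big(I+\sum_{x\in S}v_xv_x^\top\Big).
$$

Suppose that sensor $x$ reports $\langle v_x,\xi\rangle$ plus independent standard Gaussian noise, where $\xi$ is a standard Gaussian vector. Then $f_G(S)$ is twice the mutual information between $\xi$ and the sensors in $S$, and $G_{xx}$ is the signal-to-noise ratio of $x$. We omit the subscript $G$ when it is clear.

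The marginal return of $x\notin S$ is
$$
f(x|S):=f(S\cup\{x\})-f(S)=\log\Big(1+v_x^\top\Big(I+\sum_{y\in S}v_yv_y^\top\Big)^{-1}v_x\Big). \tag{1}
$$
Hence $f$ is normalized, monotone and submodular. We wish to maximize $f(S)$ subject to $|S|\le n$, and we denote an optimal set by $S^*$.

Following [1], a *pairwise algorithm* sees only the values of $f$ on sets of size at most two. Since
$$
e^{f(\{x\})}=1+G_{xx},\qquad e^{f(\{x,y\})}=(1+G_{xx})(1+G_{yy})-G_{xy}^2,
$$
this is equivalent to seeing $|G|$.

Let $\rho_{\rm det}(n)$ be the supremum of the ratios $f(S)/f(S^*)$ that a deterministic pairwise algorithm can guarantee on all Gaussian objectives. Define $\rho_{\rm rand}(n)$ in the same way for randomized algorithms, using $\mathbb E f(S)$. Neither definition restricts running time.

Write $r_G(S)=\operatorname{rank}G_S$. The next lemma reduces inapproximability to a question about ranks.

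**Lemma II.2.** *Let $\mathcal G$ be a finite family of positive semidefinite matrices with the same entrywise absolute value. Suppose that each has a set of size at most $n$ and rank at least $b>0$.*

1. *If for every $S$ with $|S|\le n$ some $G\in\mathcal G$ has $r_G(S)\le a$, then $\rho_{\rm det}(n)\le a/b$.*
2. *If for every such $S$ the average of $r_G(S)$ over $\mathcal G$ is at most $a$, then $\rho_{\rm rand}(n)\le a/b$.*

*Proof.* For each $T>1$, the objectives $f_{TG}$ with $G\in\mathcal G$ have identical pairwise information. An algorithm's output therefore has the same distribution on all of them. Expressing the determinant through eigenvalues gives
$$
\left|\frac{f_{TG}(S)}{\log T}-r_G(S)\right|\le\delta_T, \tag{2}
$$
where $\delta_T\to0$ as $T\to\infty$, uniformly over the finitely many pairs $(G,S)$. In either case, some member of the family holds the algorithm to a ratio of at most $(a+\delta_T)/(b-\delta_T)$ for large $T$. Let $T\to\infty$. ∎

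We can now state the main negative result.

**Theorem II.3.** *For every $n\ge2$,*
$$
\rho_{\rm det}(n)\le\frac{2\sqrt2}{\sqrt n}+\frac1n,
\qquad
\rho_{\rm rand}(n)\le\frac{3}{n^{1/3}}+\frac1n .
$$

*Proof.* Let $d\ge2$ and $X=\{1,\dots,d\}^2$. Choose vectors $p_1,\dots,p_d$ with Gram matrix $dI-J$. They span $d-1$ dimensions, and distinct ones have inner product $-1$. Choose further unit vectors $e_1,\dots,e_d$ and $z_x$, $x\in X$, orthogonal to each other and to all the $p_i$.

For any $P\subseteq X$, let $G^P$ be the Gram matrix of the vectors
$$
v_{(i,j)}=
\begin{cases}
p_i+\sqrt2\,e_j, & (i,j)\notin P,\\
p_i+\sqrt2\,z_{(i,j)}, & (i,j)\in P.
\end{cases}
$$
Every diagonal entry equals $d+1$. For distinct elements $(i,j)$ and $(i',j')$ there are two cases.

*Case 1* ($j\ne j'$): The inner product is $\langle p_i,p_{i'}\rangle$, whatever $P$ is.

*Case 2* ($j=j'$): The inner product is $-1+2=1$ if neither element is in $P$. Otherwise it is $-1$.

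Thus $|G^P|$ does not depend on $P$. The private directions $z_x$ give $(G^P)_P\succeq2I$, while the vectors outside $P$ lie in a space of dimension $2d-1$. Hence
$$
r_{G^P}(P)=|P|,\qquad r_{G^P}(S)\le2d-1+|S\cap P|.
$$
We apply Lemma II.2 to the family $\{G^P:|P|=n\}$, with $b=n$.

For deterministic algorithms take $d=\lceil\sqrt{2n}\rceil$. Since $|X|\ge2n$, every feasible $S$ is disjoint from some $P$. We may therefore take $a=2d-1\le2\sqrt{2n}+1$.

For randomized algorithms take $d=\lceil n^{2/3}\rceil$. The average of $|S\cap P|$ is at most $n^2/d^2\le n^{2/3}$, so we may take $a=3n^{2/3}+1$. ∎

*Remark II.4.* A polynomial signal-to-noise ratio suffices. For $G=G^P$ and $|S|\le n$,
$$
f_{TG}(S)\le r_G(S)\log\big(1+Tn(d+1)\big),\qquad f_{TG}(P)\ge n\log(1+2T).
$$
Take $T=n(d+1)$ and use $\log(1+T^2)\le2\log(1+2T)$. Both bounds of Theorem II.3 then hold, up to a factor of two, for integer matrices with entries $O(n^{7/3})$.

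A polynomial loss remains even when each signal is only as strong as its noise.

**Proposition II.5.** *On Gaussian objectives with $G_{xx}=1$ for all $x$, the guarantee of every randomized pairwise algorithm is $O(n^{-1/4}\log n)$.*

The proof is in the Appendix.

## III. Pairwise Algorithms

### A. A Squared-Correlation Surrogate

Let $u_x=v_x/\|v_x\|$, taking any unit vector if $v_x=0$. We lift each sensor to the symmetric matrix $w_x=v_xu_x^\top$. In the Frobenius inner product, the lifted sensors have Gram matrix
$$
H_{xy}=\langle w_x,w_y\rangle=\frac{G_{xy}^2}{\sqrt{G_{xx}G_{yy}}},
$$
where the entry is zero if $v_x$ or $v_y$ is zero. Define
$$
h(S)=\log\det(I+H_S).
$$
This is again a Gaussian objective. Pairwise information about $f$ determines $h$ on sets of every size.

**Lemma III.1.** *For all $S\subseteq X$ and $x\notin S$, we have $f(x|S)\le h(x|S)$.*

*Proof.* Restrict all matrices to $S\cup\{x\}$. Let $E$ have a one in position $(x,x)$ and zeros elsewhere. For a positive definite $K$, the Schur complement $\det K/\det K_S$ is the largest $t$ such that $K-tE\succeq0$. In particular,
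$$
I+G-e^{f(x|S)}E\succeq0.
$$
Take the entrywise product with the Gram matrix of the unit vectors $u_y$. This gives $I+H-e^{f(x|S)}E\succeq0$, and so $e^{f(x|S)}\le e^{h(x|S)}$. ∎

We also need to limit how much $h$ overestimates $f$. Vectors in $d$ dimensions lift to at most $d(d+1)/2$ dimensions. The next lemma expresses this fact at every noise level. It also allows the relevant subspace to be described, only approximately, by a second set $R$.

**Lemma III.2** (Surrogate Comparison). *For all $R,B\subseteq X$,*
$$
h(B)\le\Big(\sqrt{|B|/2}+1\Big)f(R)+2\sum_{x\in B}f\big(x\,|\,R\setminus\{x\}\big).
$$

*Proof.* Assume $s=|B|\ge1$, and put $d=\lceil\sqrt{2s}\rceil$. Then
$$
\frac{d(d+1)}2\ge s,\qquad \frac{d+1}2\le\sqrt{s/2}+1.
$$
By appending zero coordinates, we may assume that the vectors lie in $\mathbb R^N$ with $N\ge d$. Choose orthonormal coordinates in which
$$
\Lambda:=I+\sum_{y\in R}v_yv_y^\top=\operatorname{diag}(\lambda_1,\dots,\lambda_N),
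\qquad \lambda_1\ge\dots\ge\lambda_N\ge1.
$$
Then $f(R)=\sum_i\log\lambda_i$. Put $\mu=\lambda_d$.

On the space of symmetric $N\times N$ matrices, let $Q$ be the self-adjoint operator that multiplies entry $(i,j)$ by
$$
q_{ij}=\max\{\mu,\min\{\lambda_i,\lambda_j\}\}.
$$
Its eigenvalues are the numbers $q_{ij}$ with $j\le i$. Thus $Q\succeq\mu I$ and $\det(Q/\mu)=\prod_{i\le d}(\lambda_i/\mu)^i$.

Let $W$ be the linear map from $\mathbb R^B$ to this space whose columns are the $w_x$, so that $H_B=W^\top W$. Using $\mu\ge1$ and then $Q\succeq\mu I$, we obtain
$$
\begin{aligned}
\det(I+W^\top W)
&\le\mu^s\det(I+WW^\top/\mu)\\
&\le\mu^s\det\big((Q+WW^\top)/\mu\big)\\
&=\mu^s\det(Q/\mu)\,\det(I+W^\top Q^{-1}W).
\end{aligned}\tag{3}
$$

We bound the first two factors together. Since $s\le d(d+1)/2$ and $\mu\ge1$,
$$
\log\big(\mu^s\det(Q/\mu)\big)\le\sum_{i=1}^d i\log\lambda_i
\le\frac{d+1}2\sum_{i=1}^d\log\lambda_i
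\le\Big(\sqrt{s/2}+1\Big)f(R). \tag{4}
$$
The middle step is Chebyshev's sum inequality, as $i$ increases while $\log\lambda_i$ does not.

For the last factor, note that $1/q_{ij}\le1/\lambda_i+1/\lambda_j$. If $v_x\ne0$, then
$$
\langle w_x,Q^{-1}w_x\rangle
\le\sum_{i,j}\frac{v_{x,i}^2v_{x,j}^2}{\|v_x\|^2}\Big(\frac1{\lambda_i}+\frac1{\lambda_j}\Big)
=2\,v_x^\top\Lambda^{-1}v_x.
$$
The resulting bound also holds when $v_x=0$. Hadamard's inequality now gives
$$
\log\det(I+W^\top Q^{-1}W)
\le2\sum_{x\in B}\log(1+v_x^\top\Lambda^{-1}v_x)
\le2\sum_{x\in B}f\big(x\,|\,R\setminus\{x\}\big). \tag{5}
$$
The first step uses $1+2t\le(1+t)^2$. The second follows from (1), because removing $x$ from $R$ can only decrease $\Lambda$. Substituting (4) and (5) into the logarithm of (3) completes the proof. ∎

### B. Lifted Greedy Algorithm and Its Approximation Performance

The *lifted greedy algorithm* has an integer parameter $L\ge n$. Starting from $B_0=\emptyset$, it computes
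$$
x_i\in\arg\max_{x\in X\setminus B_{i-1}}h(x|B_{i-1}),\qquad B_i=B_{i-1}\cup\{x_i\},
$$
for $\min\{L,|X|\}$ iterations. It then returns a uniformly random $n$-element subset $R$ of the final set $B$. With $L=n$ and a fixed rule for ties, the algorithm is deterministic.

**Theorem III.3.** *For every Gaussian objective, the lifted greedy algorithm satisfies*
$$
f(S^*)\le\Big(\frac Ln+\frac n{\sqrt{2L}}+3\Big)\,\mathbb Ef(R).
$$

*Proof.* Let $\varphi(j)$ be the average of $f$ over the $j$-element subsets of $B$, so that $\mathbb Ef(R)=\varphi(n)$. The increment $\varphi(j+1)-\varphi(j)$ is the expected marginal return of a random element given $j$ other random elements. By submodularity these increments are nonincreasing. As $\varphi(0)=0$,
$$
f(B)\le\frac Ln\,\varphi(n). \tag{6}
$$
This proves the theorem if $B=X$, so assume that $B\neq X$ and hence $|B|=L$.

For $x\notin B$, submodularity of $h$ and the greedy choice give $h(x|B)\le h(x_i|B_{i-1})$ for every $i$. Averaging over $i$ and applying Lemma III.1 yields $f(x|B)\le h(B)/L$. Therefore
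$$
f(S^*)\le f(B)+\sum_{x\in S^*\setminus B}f(x|B)\le f(B)+\frac nL\,h(B). \tag{7}
$$

Next, separating the elements inside and outside $R$ gives
$$
\mathbb E\sum_{x\in B}f\big(x\,|\,R\setminus\{x\}\big)
=n\big(\varphi(n)-\varphi(n-1)\big)+(L-n)\big(\varphi(n+1)-\varphi(n)\big)
\le\frac Ln\,\varphi(n),
$$
where the second term is absent if $L=n$. Taking expectations in Lemma III.2, we find
$$
h(B)\le\Big(\sqrt{L/2}+1+\frac{2L}n\Big)\varphi(n).
$$
Substitute this and (6) into (7), and use $n/L\le1$. ∎

Choosing $L=n$ and $L=\max\{n,\lceil n^{4/3}/2\rceil\}$ gives the two guarantees below. The upper bounds are those of Theorem II.3.

**Corollary III.4.** *For every $n\ge2$,*
$$
\frac1{\sqrt{n/2}+4}\le\rho_{\rm det}(n)\le\frac{2\sqrt2}{\sqrt n}+\frac1n,
\qquad
\frac1{\frac32n^{1/3}+4}\le\rho_{\rm rand}(n)\le\frac3{n^{1/3}}+\frac1n.
$$
*In particular, $\rho_{\rm det}(n)=\Theta(n^{-1/2})$ and $\rho_{\rm rand}(n)=\Theta(n^{-1/3})$.*

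The exponent $1/3$ comes from a trade-off. If $n$ valuable sensors are hidden among $L$ candidates, random sampling finds an $n/L$ fraction of them. However, $L$ candidates with independent lifts must span at least about $\sqrt{2L}$ dimensions, so a large pool is informative in its own right. The two contributions, $n^2/L$ and $\sqrt{2L}$, balance when $L$ is of order $n^{4/3}$.

### C. Extension to the Noiseless Limit

By (2), the normalized objective tends to $r_G$ as the noise vanishes. Consider the limiting problem, in which an algorithm sees $|G|$ and maximizes $r_G(S)$ subject to $|S|\le n$. Let $\rho_{\rm rank}(n)$ be the best randomized guarantee for this problem. Here the trade-off gives the exact leading constant.

**Theorem III.5.** *As $n\to\infty$,*
$$
\rho_{\rm rank}(n)=\frac{3+o(1)}{(2n)^{1/3}}.
$$
*The same expression is an upper bound on $\rho_{\rm rand}(n)$.*

The proof, given in the Appendix, uses a construction with asymptotically twice as many sensors as the grid in the same dimension.

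## IV. Post-Hoc Bounds and Comparison with Earlier Algorithms

### A. Post-Hoc Value Bounds

Once a set has been selected, one may wish to certify its value. The certificate in [1] requires an additional property called supermodularity of conditioning. For Gaussian objectives, $h$ gives a certificate without that assumption, and its worst-case factor is optimal up to an additive constant.

**Theorem IV.1.** *For every Gaussian objective and every set $S$ of size $s$,*
$$
\frac{h(S)}{\sqrt{s/2}+3}\le f(S)\le h(S).
$$
*Conversely, for every $s\ge2$ there are Gaussian objectives $f$ and $f'$ on a set $S$ of size $s$ with identical pairwise information and $f'(S)/f(S)\ge\sqrt{s/2}-1$.*

*Proof.* Summing Lemma III.1 along an ordering of $S$ gives $f(S)\le h(S)$. For the other inequality, take $R=B=S$ in Lemma III.2. Submodularity gives $\sum_{x\in S}f(x|S\setminus\{x\})\le f(S)$.

For the converse, let $d$ be the least integer with $\binom d2\ge s$, so that $d\le\sqrt{2s}+2$. Let $S$ consist of $s$ two-element subsets of $\{1,\dots,d\}$, and put $A_{xy}=|x\cap y|$. The matrix $A-\frac4dJ$ is the Gram matrix of the centered indicator vectors of these subsets, which span at most $d-1$ dimensions. Hence $G=A-\frac1dJ$ is positive semidefinite and has rank at most $d$.

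Checking the three cases $|x\cap y|\in\{0,1,2\}$ shows that
$$
|G|=\Big(1-\frac2d\Big)A+\frac1dJ+\frac2dI,
$$
which is positive definite. Take $f=f_{TG}$ and $f'=f_{T|G|}$. By (2), as $T\to\infty$,
$$
\frac{f'(S)}{f(S)}\to\frac{s}{\operatorname{rank}G}\ge\frac s{\sqrt{2s}+2}>\sqrt{s/2}-1.
$$
A sufficiently large $T$ gives the result. ∎

### B. Comparison with the Optimistic and Pessimistic Algorithms

Both algorithms of [1] begin with a best singleton. Given the current set $S$, they then add an element maximizing, respectively,
$$
\min_{y\in S}f(x|\{y\})
\qquad\text{and}\qquad
f(\{x\})-\sum_{y\in S}\big(f(\{x\})-f(x|\{y\})\big).
$$

**Proposition IV.2.** *Neither algorithm guarantees more than $2/n$ on Gaussian objectives.*

*Proof.* Fix $\eta\in(0,1)$. Let $V$ consist of $n$ vectors of squared length $T$, with fixed and pairwise nonparallel directions in a plane. Let $V^*$ consist of $n$ vectors of squared length $T^{1-\eta}$, orthogonal to each other and to that plane.

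At every iteration, both scores are $\log T+O(1)$ for the remaining elements of $V$ and $(1-\eta)\log T+O(1)$ for those of $V^*$. For large $T$, both algorithms therefore return $V$. The ratio $f(V)/f(V^*)$ tends to $2/((1-\eta)n)$. Let $\eta\to0$. ∎

*Curvature:* The pessimistic guarantee in [1] assumes supermodularity of conditioning and depends on
$$
\tau_2=1-\min_{x\ne y}\frac{f(x|\{y\})}{f(\{x\})}.
$$
For fixed $n$, that guarantee tends to $1-1/e$ as $\tau_2\to0$. In the grid of Theorem II.3, every two vectors are linearly independent, so $\tau_2\to0$ as $T\to\infty$. Thus Theorem II.3 continues to hold under any positive upper bound on $\tau_2$.

*Assumptions Required:* Our positive results use exact values. With $\eta=0$, the function $f/\log T$ in Proposition IV.2 tends to the hard function of [1]. Its values on sets of size at most two then tend to $|S|$. An oracle allowed any fixed positive relative error can therefore hide $V^*$ when $T$ is large. Taking $V$ large as well restores the $2/n$ barrier, even for randomized algorithms.

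## V. Time Complexity of the Lifted Greedy Algorithm

We count real arithmetic operations, including exponentials and square roots. For each unselected $x$, the algorithm maintains the Schur complement $e^{h(x|B_i)}$ through an incremental Cholesky factorization of $I+H$. Iteration $i$ needs one new row of $H$, which takes $O(|X|)$ pairwise evaluations. Updating the factorization takes $O(i|X|)$ operations.

In total, the algorithm uses $O(|X|L)$ evaluations and $O(|X|L^2)$ operations. The deterministic version thus needs $O(|X|n)$ evaluations, the same order as the algorithms of [1]. The randomized version needs $O(|X|n^{4/3})$.

## VI. Conclusions and Future Work

For scalar Gaussian sensors with exact pairwise information and unrestricted signal-to-noise ratio, the $2/n$ barrier improves to $\Theta(n^{-1/2})$ for deterministic algorithms and to $\Theta(n^{-1/3})$ for randomized algorithms. No amount of computation improves these orders.

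We have determined the leading constant for evaluating a given set and for randomized selection in the noiseless limit. We have not determined it for $\rho_{\rm det}$ or $\rho_{\rm rand}$. At unit signal-to-noise ratio, our bounds place the best randomized guarantee between $\Omega(n^{-1/3})$ and $O(n^{-1/4}\log n)$. Sensors with vector outputs are another direction, since their pairwise values no longer determine the surrogate.

## References

[1] A. Downie, B. Gharesifard, and S. L. Smith, "Submodular maximization with limited function access," arXiv:2201.00724, 2022.

[2] A. Downie, B. Gharesifard, and S. L. Smith, "Optimistic greedy strategies for partially known submodular functions," *IEEE Conference on Decision and Control*, 2022.

[3] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, 1978.

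[4] C.-W. Ko, J. Lee, and M. Queyranne, "An exact algorithm for maximum entropy sampling," *Operations Research*, vol. 43, 1995.

[5] M. Sviridenko, J. Vondrák, and J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," arXiv:1311.4728.

[6] N. Ohsaka, "Some inapproximability results of MAP inference and exponentiated determinantal point processes," arXiv:2109.00727.

[7] J. Rising, A. Kulesza, and B. Taskar, "An efficient algorithm for the symmetric principal minor assignment problem," *Linear Algebra and its Applications*, vol. 473, 2015.

[8] J. Urschel, V.-E. Brunel, A. Moitra, and P. Rigollet, "Learning determinantal point processes with moments and cycles," arXiv:1703.00539.

[9] N. Linial and N. Nisan, "Approximate inclusion-exclusion," *Combinatorica*, vol. 10, 1990.

[10] A. Gao and W. Gao, "A negative answer to Linial and Nisan's adaptive approximate inclusion-exclusion question and a sharp threshold for model pool selection," arXiv:2612.23797.

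[11] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013, ch. 7.

[12] K. M. Anstreicher and J. Lee, "A masked spectral bound for maximum-entropy sampling," in *mODa 7: Advances in Model-Oriented Design and Analysis*, 2004.

[13] P. W. H. Lemmens and J. J. Seidel, "Equiangular lines," *Journal of Algebra*, vol. 24, 1973.

[14] H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas, "Positive semidefinite rank," arXiv:1407.4095.

[15] D. G. Larman, C. A. Rogers, and J. J. Seidel, "On two-distance sets in Euclidean space," *Bulletin of the London Mathematical Society*, vol. 9, 1977.

[16] D. de Caen, "Large equiangular sets of lines in Euclidean space," *Electronic Journal of Combinatorics*, vol. 7, R55, 2000.

## VII. Appendix

### A. Proof of Proposition II.5

For each integer $t\ge1$, de Caen [16] constructs $2^{4t-1}$ unit vectors in real dimension $3\cdot2^{2t-1}-1$ whose pairwise inner products are $\pm\alpha$, where $\alpha=1/(2^t+1)$. Take the least $t\ge1$ with $2^{4t-1}\ge n$, and keep $n$ of these vectors. Their Gram matrix $A$ has rank at most $9\sqrt n$, while
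$$
|A|=(1-\alpha)I+\alpha J\succeq\tfrac23I.
$$

Form a block diagonal matrix from $q=\lceil n^{1/4}\rceil$ copies of $A$, and replace one uniformly random block by $|A|$. The pairwise information does not reveal which block was replaced. That block has value at least $n\log(5/3)$.

A fixed feasible set $S$ contains at most $n/q$ elements of that block on average, each of value $\log 2$. Its other elements have a Gram matrix of rank at most $9q\sqrt n$ and trace at most $n$. By subadditivity,
$$
\mathbb Ef(S)\le9q\sqrt n\log(1+n)+\frac nq\log2=O(n^{3/4}\log n).
$$
Averaging over the algorithm's randomness and dividing by $n\log(5/3)$ completes the proof. ∎

### B. Proof of Theorem III.5

Throughout, $n$ is sufficiently large.

*Inapproximability.* Set
$$
m=\lfloor\sqrt n\rfloor,\qquad g=\lceil(4m)^{1/3}\rceil,\qquad q=\binom g2,\qquad c=\frac1{2mq}.
$$
Take $g$ disjoint groups of $m$ points. Let $X$ consist of all unordered pairs of points from different groups, and let $\beta(x)$ be the pair of groups that $x$ meets. This divides $X$ into $q$ blocks $X_\beta$, each of size $m^2\le n$.

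Start from the matrix with entries
$$
\begin{cases}
1/(2m), & \beta(x)\cap\beta(y)=\emptyset,\\
|x\cap y|-c, & \text{otherwise}.
\end{cases}
$$
For each block $X_\beta$, obtain $G^\beta$ by replacing every entry $-c$ in a row or column of that block by $+c$. All the matrices $G^\beta$ have the same entrywise absolute value.

To show that $G^\beta$ is positive semidefinite, define
$$
U_{xy}=|x\cap y|-\frac{|\beta(x)\cap\beta(y)|}m,
\qquad
\Theta_{xy}=\begin{cases}1,&x,y\notin X_\beta,\\1-2c,&\text{otherwise}.\end{cases}
$$
The matrix $U$ is the Gram matrix of the indicator vectors of the pairs, centered within each group. It has rank at most $gm$. The matrix $\Theta$ is the sum of $(1-2c)J$ and $2c$ times an all-ones diagonal block, so it is also positive semidefinite.

Let $D$ be the diagonal indicator matrix of $X_\beta$, and write $j=|\beta(x)\cap\beta(y)|$. If $j\ge1$ and at least one of $x,y$ is in $X_\beta$, then
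$$
G^\beta_{xy}=(1-2c)|x\cap y|+c+2cD_{xy}.
$$
It follows that
$$
\big(G^\beta-\Theta\circ U-2cD\big)_{xy}=
\begin{cases}
1/(2m), & j=0,\\
j/m-c, & j\ge1\text{ and }x,y\notin X_\beta,\\
(1-2c)j/m+c, & \text{otherwise}.
\end{cases}
$$
This entry depends only on the blocks of $x$ and $y$. It therefore equals $Z_{\beta(x),\beta(y)}$ for a symmetric $q\times q$ matrix $Z$.

Since $m\ge2$, each entry of $Z$ is within $c$ of the corresponding entry of
$$
Z^0_{\gamma\gamma'}=\frac{|\gamma\cap\gamma'|+1+\mathbf 1[\gamma=\gamma']}{2m}.
$$
The first two terms in the numerator are Gram matrices, so $Z^0\succeq I/(2m)$. Also $\|Z-Z^0\|\le qc=1/(2m)$. Hence $Z\succeq0$, and consequently $G^\beta\succeq2cD$.

Thus $G^\beta$ is positive semidefinite, and $X_\beta$ has rank $m^2$. Outside $X_\beta$, its entries are $U_{xy}+Z_{\beta(x),\beta(y)}$, so that part has rank at most $gm+q$. For every feasible $S$, the average over $\beta$ of $r_{G^\beta}(S)/m^2$ is therefore at most
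$$
\frac{gm+q+n/q}{m^2}=(1+o(1))\Big(\frac gm+\frac2{g^2}\Big)=\frac{3+o(1)}{(2n)^{1/3}}.
$$
This bounds $\rho_{\rm rank}(n)$ directly, and it bounds $\rho_{\rm rand}(n)$ by Lemma II.2.

*Algorithm.* Choose a maximal set $B$ with $H_B$ nonsingular, and put $L=|B|$. The matrices $w_x$, $x\in B$, form a basis for the span of all the lifts. This has two consequences.

1. We have $r(B)=r(X)$. Indeed, each $w_y$ is a combination of these matrices, so its column space lies in the span of the $v_x$, $x\in B$.
2. A subspace of dimension $j$ contains at most $j(j+1)/2$ of the vectors $v_x$, $x\in B$, because their lifts are linearly independent.

If $L\le n$, return $B$, which is optimal. Otherwise, order $B$ uniformly at random, let $R_i$ be its first $i$ elements, and return $R_n$. For the analysis, put
$$
\eta=n^{-1/9},\qquad t=\lceil n^{8/9}\rceil,\qquad a=\min\Big\{\sqrt{2(1-\eta)L},\,3n^{2/3}\Big\}-1.
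$$

Whenever $r(R_i)<a$, the span of $R_i$ contains at most $(1-\eta)L$ elements of $B$, by consequence 2. The next element then raises the rank with probability at least $\eta$. At most $a+1$ such increases can occur. Counting them in expectation over the first $t$ steps gives
$$
\eta t\,\Pr[r(R_t)<a]\le a+1\le3n^{2/3}.
$$
This probability is therefore at most $3n^{-1/9}$. Uniformly over $L>n$, we obtain
$$
\mathbb E\,r(R_t)\ge(1-o(1))\min\{\sqrt{2L},\,3n^{2/3}\}. \tag{8}
$$

Given $R_t$, consequence 1 provides $r(X)-r(R_t)$ elements of $B$ that are independent modulo the span of $R_t$. Each belongs to $R_n$ with probability at least $p=(n-t)/L$. Hence
$$
\mathbb E\,r(R_n)\ge(1-p)\,\mathbb E\,r(R_t)+p\,r(X).
$$
The optimum is $\min\{n,r(X)\}$, so the ratio achieved is at least $(1-p)\,\mathbb E\,r(R_t)/n+p$.

If $L\le n^{4/3}/3$, then $p\ge(3-o(1))n^{-1/3}$, which suffices. Otherwise $p=o(1)$, and (8) gives a ratio of at least
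$$
(1-o(1))\left(\frac{\min\{\sqrt{2L},\,3n^{2/3}\}}n+\frac nL\right).
$$
This also suffices when the minimum equals $3n^{2/3}$. In the remaining case, the inequality of arithmetic and geometric means gives
$$
\frac{\sqrt{2L}}{2n}+\frac{\sqrt{2L}}{2n}+\frac nL\ge\frac3{(2n)^{1/3}},
$$
which completes the proof. ∎
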